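# Beyond Linear Rates: The Smoothed Oracle Complexity of Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Worst-case theory assigns a sublinear rate to smooth convex functions and a linear rate to strongly convex ones. We determine the best possible rate on *typical* convex problems, obtained by adding a Gaussian linear term to an $L$-smooth convex function on $\mathbb R^n$. Suppose that the perturbation and the minimizer have root-mean-square norms $\rho$ and at most $R$, and put $\kappa=nLR/\rho$. We prove that the optimal error after $N$ first-order queries is $LR^2\exp(-\widetilde\Theta(N^2/\kappa))$, from $N\approx\sqrt\kappa$ up to $N\approx n$. The optimal rate is therefore superlinear, although neither strong convexity nor any continuity of the Hessian is assumed. It is attained by a noisy quasi-Newton method on random subspaces. The matching lower bound holds for every randomized algorithm, even one that is told the perturbation.**

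## I. Introduction

In high dimension, the best worst-case error of a first-order method after $N$ queries is of order $1/N^2$ on smooth convex functions. It is $\exp(-\Theta(N\sqrt{\mu/L}))$ on $\mu$-strongly convex ones [2], [3]. Romero, Benosman and Pappas [1] point out that sublinear guarantees often describe observed behavior poorly. They interpolate between the two regimes using moduli of smoothness and convexity and a desingularizing function, and they leave acceleration and lower bounds open.

Such bounds take the geometry of the function as given. They do not say which rate to expect on a convex function that is not adversarial in every detail. We make this question precise through smoothed analysis [4]: an adversary chooses the function, and its linear part is then perturbed at random.

One might expect the perturbation to act like strong convexity and produce a linear rate. We show that the optimal rate is faster. The Hessian of the conjugate function, averaged at finer and finer scales around a random point, is a positive matrix martingale. It therefore has a finite budget of fluctuation, shared among all scales. An algorithm can learn the curvature that persists and pay only for the curvature that changes.

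### Related Work

Almost every linear perturbation of a convex function has nondegenerate minimizers [5], but this fact is qualitative. Polynomial bounds with a factor $\log(1/\varepsilon)$ are known for perturbed zero-sum games [6] and random linear programs [7]. Cortild and Cartis [8] give smoothed upper bounds for gradient descent, Nesterov's method, conjugate gradients and cubic Newton methods by controlling the conditioning of a perturbed input. Optimal average-case methods are known for random quadratics [9]. We know of no earlier matching smoothed bounds for general convex functions and arbitrary first-order algorithms.

Classical superlinear rates concern quadratics [10] or functions with a regular Hessian [11], [12]. Our algorithm borrows the log-determinant analysis of secant updates from [11], with a potential related to the S-divergence [13]. Random subspaces are used to precondition linear systems in [14]. Our martingale is an instance of stochastic localization [15], and Lemma 3 adapts an entropy argument of Eldan, Mikulincer and Zhai [16]. Lemma 5 is a variant of the matrix–vector lower bounds in [17], [18].

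### Contributions

Let $N(J)$ be the number of queries needed to reach error $e^{-J}LR^2$.

- We give an algorithm with $N(J)\le\sqrt{\kappa J}\,\mathrm{polylog}\,\kappa$ for $J\le n$ (Theorem 1). An accelerated linear rate with condition number $\kappa$ would require $\sqrt\kappa\,J$ queries.
- We prove that every randomized algorithm needs $\Omega(\min\{n,\sqrt{\kappa J/\log\kappa}\})$ queries once $J\ge C\log\kappa$ (Theorem 2).
- Together these determine the optimal rate in the large-scale regime, up to logarithmic factors in the exponent (Corollary 1).

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $c,C$ for positive absolute constants, and TV for total variation distance. For $f:\mathbb R^n\to\mathbb R$, let $f_u=f-\langle u,\cdot\rangle$ be its *tilt* by $u$. Throughout, $v\sim\mathcal N(0,s^2I)$.

**Definition 1.** The class $\mathcal F(n,L,R,s)$ consists of the convex functions $f$ with $L$-Lipschitz gradient for which $f_v$ almost surely has a minimizer $x^\star(v)$, with $\mathbb E|x^\star(v)|^2\le R^2$. Its *smoothed condition number* is
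$$\kappa=\frac{LR\sqrt n}{s}=\frac{nLR}{\rho},\qquad \rho=s\sqrt n .$$

The minimizer is almost surely unique. Since $|x^\star(v)-x^\star(v')|\ge|v-v'|/L$, a nonempty class has $\kappa\ge n$.

The moment condition is mild. Adding $\frac L2(|x|-R)_+^2$ to any convex $L$-smooth $f$ preserves all minima attained in the ball of radius $R$. The result lies in the class with parameters $2L$ and $R+(|\nabla f(0)|+\rho)/L$.

**Definition 2.** $N(J)$ is the least $N$ for which a randomized algorithm, given the parameters and at most $N$ evaluations of $(f_v,\nabla f_v)$, returns $x$ with
$$f_v(x)-\min f_v\le e^{-J}LR^2$$
with probability at least $0.9$, for every $f$ in the class. The probability is over $v$ and the algorithm.

**Problem 1.** Determine $N(J)$.

## III. Preliminaries

Rescaling $x$ and $f$ leaves $\kappa$ and $N(J)$ unchanged. Until Section IV-C we take $L=s=1$, so that $R=\kappa/\sqrt n\ge1$.

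The conjugate $h=f^*$ is finite and $1$-strongly convex, and $\nabla h=x^\star$ almost everywhere. For $0<r<1$ put $h_r(u)=\mathbb E\,h(u+rg)$, where $g$ always denotes a standard Gaussian vector. These functions are smooth. For $r\le1/2$ their derivatives are $O(e^{|u|^2})$, because $\nabla h$ is Gaussian integrable.

Let $V_r=W_{1-r^2}$ for a standard Brownian motion $W$, and identify $v$ with $V_0$. Given the path down to scale $r$, we have $v\sim\mathcal N(V_r,r^2I)$. Hence $\nabla^2h_r(V_r)\succeq I$ is a continuous martingale as $r$ decreases. By Gaussian integration by parts, its trace $X_r$ satisfies
$$\mathbb E X_r=\mathbb E\langle v,\nabla h(v)\rangle\le\kappa. \tag{1}$$

Let $S(u,\delta)=\{x:f_u(x)\le\min f_u+\delta\}$, and let $\mathrm w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$ be the Gaussian width.

**Lemma 1.** *If $\Delta h_r(u)\le\lambda$, then $h_r(u)\le h(u)+\lambda r^2$, the point $\nabla h_r(u)$ lies in $S(u,\lambda r^2)$, and $\mathrm w(S(u,\lambda r^2))\le2\lambda r$.*

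*Proof.* Convexity and integration by parts give
$$0\le h_r(u)-h(u)\le\mathbb E\langle rg,\nabla h(u+rg)\rangle=r^2\Delta h_r(u).$$
By Jensen's inequality and Fenchel's identity,
$$f_u(\nabla h_r(u))\le r^2\Delta h_r(u)-h_r(u)\le\lambda r^2+\min f_u.$$
Finally, each $x\in S(u,\lambda r^2)$ satisfies $r\langle g,x\rangle\le\lambda r^2+h(u+rg)-h(u)$. Take the supremum and then the expectation. ∎

Every compact convex set satisfies $\operatorname{diam}S\le\sqrt{2\pi}\,\mathrm w(S)$. We also use the low $M^*$ estimate [19], applied to $S-S$. It states that if $U$ is a uniformly random $n\times k$ matrix with orthonormal columns, then with probability at least $1-Ce^{-ck}$,
$$\operatorname{diam}\big(S\cap\{x:U^\top x=y\}\big)\le C\,\mathrm w(S)/\sqrt k\quad\text{for all }y. \tag{2}$$
We call the affine spaces $\{U^\top x=y\}$ *slices*.

**Lemma 2** (restarts; cf. [20])**.** *Let $F$ be convex and $1$-smooth on an affine space. Suppose that $\{F\le\min F+\delta\}$ has diameter at most $\sqrt{\Lambda\delta}$ for $\delta_1\le\delta\le\delta_0$, where $\Lambda\ge1$. Then $O(\sqrt\Lambda\log(2\delta_0/\delta_1))$ queries reduce a gap of $\delta_0$ to $\delta_1$.*

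*Proof.* From gap $\delta$, Nesterov's method reaches gap $C\Lambda\delta/t^2$ in $t$ steps [3]. Restart it every $O(\sqrt\Lambda)$ steps. ∎

For a positive definite $k\times k$ matrix $Q$, put $\Phi(Q)=\operatorname{tr}Q-k-\log\det Q$. This function is convex and nonnegative. The next lemma is useful because its constants do not depend on $k$.

**Lemma 3.** *Let $\psi$ be smooth on $\mathbb R^k$, with $\nabla^2\psi\succ0$ and derivatives that are $O(e^{|u|^2/8})$. Let $\zeta,g$ be independent standard Gaussians, $\bar y=\mathbb E\nabla\psi(\zeta)$ and $\beta=\mathbb E\Phi(\nabla^2\psi(\zeta))$. For $0<\alpha\le1$,*
$$\mathbb E\min\{1,|\nabla\psi(\zeta)-\bar y-\zeta|\}\le C\sqrt\beta,$$
$$\mathrm{TV}\big(\nabla\psi(\zeta)+\alpha g,\ \mathcal N(\bar y,(1+\alpha^2)I)\big)\le C\sqrt{\beta\log(2/\alpha)}.$$

*Proof.* Assume $\beta\le1$. With a new Brownian motion, write $\zeta=W_1$ and $\alpha g=W_{1+\alpha^2}-W_1$. Let $Q_t=\mathbb E[\nabla^2\psi(W_1)\mid W_t]$. Itô's formula gives $\nabla\psi(\zeta)=\bar y+\int_0^1Q_t\,dW_t$.

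By Doob's inequality, the submartingale $\Phi(Q_t)$ reaches $1$ with probability at most $\beta$. Put $M_t=Q_t-I$ until it does, and $M_t=0$ afterwards and for $t>1$. Since $\|Q-I\|_F^2\le C\Phi(Q)$ when $\Phi(Q)\le1$, we have $\mathbb E\|M_t\|_F^2\le C\beta$. Outside an event of probability $\beta$,
$$\nabla\psi(\zeta)-\bar y-\zeta=\int M_t\,dW_t.$$
This proves the first claim.

Next, $\int M_t\,dW_t=\int_0^{1+\alpha^2}b_t\,dt$ for the adapted process $b_t=\int_0^tM_r(1+\alpha^2-r)^{-1}dW_r$. A Brownian motion with adapted drift $b$ has relative entropy at most $\frac12\mathbb E\int|b_t|^2dt$ with respect to Wiener measure [21]. Here that quantity is
$$\frac12\int_0^1\frac{\mathbb E\|M_r\|_F^2}{1+\alpha^2-r}\,dr\le C\beta\log(2/\alpha).$$
Pinsker's inequality gives the second claim. ∎

We now define a *secant update*. Given $I\preceq B\preceq\lambda I$ and vectors $d,p$, put
$$\bar d=B^{-1/2}d,\quad \bar p=B^{1/2}p,\quad w_\pm=\frac{\bar d\pm\bar p}{|\bar d+\bar p|},\quad M=\frac{w_+w_-^\top+w_-w_+^\top}{8}.$$
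Let $B^+$ be $B^{1/2}(I+M)B^{1/2}$ with its eigenvalues clipped to $[1,\lambda]$. If $w_\pm$ are undefined or $|w_-|>2$, let $B^+=B$. We measure progress by
$$\Psi(B,Q)=\log\det(B+Q)-\tfrac12\log\det B\ \ge0,$$
which is concave in $Q$.

**Lemma 4.** *For every $Q\succ0$, we have $\Psi(B^+,Q)\le\Psi(B,Q)+C$. There are also absolute constants $\eta_0,c_0>0$ with the following property. Suppose that $I\preceq Q\preceq\lambda I$, that $|\bar d-\bar p|>|\bar d|/4$, and that $p=Q^{-1}d+e_1+e_2$ with*
$$|Q^{1/2}e_1|\le\eta_0|Q^{-1/2}d|,\qquad |B^{1/2}e_2|\le\eta_0|\bar d-\bar p|.$$
*Then $\Psi(B^+,Q)\le\Psi(B,Q)-c_0$.*

*Proof.* Let $H=B^{1/2}Q^{-1}B^{1/2}$ and $K=(I-H)(I+H)^{-1}$. We use the concavity of $\log\det$ and the bound $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. Before clipping, $\Psi$ changes by at most
$$-\tfrac12\operatorname{tr}(KM)+\tfrac12\|M\|_F^2\le-\tfrac18\langle w_-,Kw_+\rangle+\tfrac1{32}|w_-|^2. \tag{3}$$

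Let $b$ be an eigenvalue of the first argument, with unit eigenvector $e$. The derivative of $\Psi$ in $\log b$ is $b\,e^\top(B+Q)^{-1}e-\frac12\in[-\frac12,\frac12]$. By interlacing, at most two eigenvalues are clipped, each by a factor of at most $2$. Since $\|K\|\le1$, the first claim follows. If $I\preceq Q\preceq\lambda I$, the derivative lies between $\frac b{b+\lambda}-\frac12$ and $\frac b{b+1}-\frac12$, so clipping does not increase $\Psi$.

For the second claim, put $\mu=|Q^{-1/2}d|$ and $\bar e_i=B^{1/2}e_i$. The vector
$$K(\bar d+\bar p)-(\bar d-\bar p)=2(I+H)^{-1}(\bar e_1+\bar e_2)$$
has norm at most $\eta_0\mu+2|\bar e_2|$. With $p^\circ=\bar p-\bar e_2$,
$$|\bar d+p^\circ|^2-|\bar d-p^\circ|^2=4\langle\bar d,p^\circ\rangle\ge\mu^2.$$
For small $\eta_0$, both $\mu$ and $|\bar d-\bar p|$ are therefore at most $2|\bar d+\bar p|$. Hence $|w_-|\le2$ and $|Kw_+-w_-|\le6\eta_0$. The hypothesis on $\bar d-\bar p$ gives $|w_-|\ge1/9$. Thus (3) is at most $-\frac{3}{32\cdot81}+2\eta_0$. ∎

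### The algorithm

Let $1\le J\le n$ be an integer. By enlarging $R$, we may assume that $\kappa$ exceeds a large constant. For a large constant $C_0$, put
$$\ell=\log\kappa,\qquad\lambda=C_0\kappa\ell,\qquad\theta=\kappa^{-100}.$$
The role of $\theta$ is to absorb the small powers of $n$ and $\lambda$ that occur below. We write $\lesssim$ for an inequality up to a factor $C\ell^C$.

Stage $j=0,\dots,J$ uses the scales $\sigma=\sigma_j=\theta^j$ and $\tau=\tau_j=\theta^{j+10}$, and the *target* $a=a_j=V_{\tau_j}$. Its goal is a point $x$ with
$$|\nabla f_a(x)|\le\sigma\theta^5. \tag{4}$$
For now we let stage $j$ query $f_{a_j}$. The proof of Theorem 1 removes this assumption.

The *levels* are the powers of two $k$ with $C_0\ell\le k\le J/2$. Each level has an independent random $n\times k$ matrix $U$ as in (2). It also has ten $k\times k$ preconditioners, initially equal to $I$. Stage $j$ uses the one numbered $j\bmod10$, which we call $B$.

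Stage $0$ runs $O(\sqrt\kappa)$ steps of Nesterov's method from the origin. It then applies Lemma 2 with $\Lambda=C\lambda$, $\delta_0=c\lambda/n$ and $\delta_1=\theta^{18}$.

Stage $j\ge1$ aborts the algorithm unless its starting point satisfies
$$|\nabla f_a(x)|\le2\sigma\theta^4. \tag{5}$$
It uses the following *slice oracle*. Given $y\in\mathbb R^k$, apply Lemma 2 to $f_a$ on the slice at $y$, starting from $x+U(y-U^\top x)$, with
$$\Lambda=C\lambda/k,\qquad\delta_0=\sigma^2\theta^3,\qquad\delta_1=2\sigma^2\theta^{18}.$$
Call the result $\hat x(y)$, and put $\hat g(y)=U^\top\nabla f_a(\hat x(y))$. The stage tries the levels in decreasing order, as follows.

1. **Descent.** With $r_t=\sigma\theta^2(3/4)^t$ and fresh Gaussians $g_t$, compute
$$y_0=U^\top x+r_0B^{1/2}g_0,\qquad y_{t+1}=y_t-B\hat g(y_t)+r_{t+1}B^{1/2}g_{t+1},$$
up to the last $t$ with $r_t\ge\sigma\theta^6$. If the final $\hat x(y_t)$ satisfies (4), it replaces $x$ and the stage ends.

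2. **Repair.** Otherwise put $d_0=\sigma\theta^4B^{1/2}\omega$, with $\omega$ uniform on the unit sphere. For $0\le t<T=\lceil6\log_2\kappa\rceil$, draw $b_t\sim\mathcal N(0,\sigma^2\theta^4I)$ and compute
$$p_t=\hat g(U^\top x+b_t+d_t)-\hat g(U^\top x+b_t),\qquad d_{t+1}=d_t-Bp_t.$$
At the first $t$ with $|B^{-1/2}d_{t+1}|>4^{-t-1}\sigma\theta^4$, if there is one, *stop* and update $B$ using $(d_t,p_t)$. Then go to the next level.

If no level succeeds, the stage *falls back* on Lemma 2 in the whole space, with $\Lambda=C\lambda$ and the same $\delta_0,\delta_1$. Trying level $k$ costs $\lesssim\sqrt{\kappa/k}$ queries, and the fallback costs $\lesssim\sqrt\kappa$.

## IV. Main Results

### A. Geometry at a Typical Tilt

Call $u\in\mathbb R^n$ *regular* for stage $j$ if $\Delta h_\tau(u)\le\lambda$ and the following hold for all $\delta\in[\sigma^2\theta^{18},\sigma^2\theta^2]$:

- the set $S(u,\delta)$ has diameter at most $C\sqrt{\lambda\delta}$;
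- at each level $k$, all its slices have diameter at most $C\sqrt{\lambda\delta/k}$.

Let $\Omega_j$ be the event that $X_r\le\lambda$ for all $r\in[\sigma_j,1)$.

**Proposition 1.** *Stage $0$ achieves (4) with probability at least $0.98$. Moreover, $\mathbb P(\Omega_J)\ge0.99$ and*
$$\sum_{j=1}^J\mathbb P(\Omega_j\text{ holds and }a_j\text{ is not regular})\le0.01.$$

*Proof.* By (1) and Doob's inequality, $X_r$ ever exceeds $\lambda$ with probability at most $\kappa/\lambda$.

Consider the $O(\ell)$ radii $r=2^i\tau\le\sigma\theta$. Given the path down to $\sigma$, the laws of $a$ and $V_r$ are within $C\sqrt n\,\theta^2$ in TV. Therefore
$$\mathbb P(\Omega_j,\ \Delta h_r(a)>\lambda)\le\mathbb P(X\text{ first exceeds }\lambda\text{ in }[\tau_j,\sigma_j])+C\sqrt n\,\theta^2.$$
Each scale lies in at most eleven of these intervals. Summing over $r$ and $j$ gives $C\ell\kappa/\lambda+o(1)$.

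Since $a$ is independent of the matrices $U$, estimate (2) holds for all the sets $S(a_j,\lambda r^2)$ and all levels with probability $1-o(1)$. Lemma 1 then gives regularity, after rounding $\delta$ up to the next $\lambda r^2$.

In stage $0$, the same comparison gives $\mathbb P(\Delta h_r(a_0)>\lambda)\le\kappa/\lambda+Cr^2\sqrt n$. We sum this over $r=2^i\tau_0\le c/\sqrt n$ to obtain the hypothesis of Lemma 2 with probability $0.99$. Also $|x^\star(a_0)|\le20R$ with probability $0.99$. In that case the initial Nesterov steps reach gap $c\lambda/n$, because $R^2=\kappa^2/n$. ∎

Fix a stage and a level. Write $a=a_\perp+Uu_0$ with $U^\top a_\perp=0$. Let $x(y)$ minimize $f_a$ on the slice at $y$, and define
$$G(y)=U^\top\nabla f(x(y)),\qquad\psi(u)=h_\tau(a_\perp+Uu).$$
Both functions depend on $a$ only through $a_\perp$. We say that $y$ is *anchored at $u$* if $a_\perp+Uu$ is regular and $|y-\nabla\psi(u)|\le\sigma\theta^9$.

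**Proposition 2.**

*(i) If $y$ is anchored at $u$, then $|G(y)-u|\le2\sigma\theta^9$.*

*(ii) If $a$ is regular and (5) holds, then $x\in S(a,C\lambda\sigma^2\theta^8)$, $|x-\nabla h_\tau(a)|\le C\lambda\sigma\theta^4$, and the fallback achieves (4).*

*(iii) If, in addition, $y$ is anchored and $|y-U^\top x|\le\sigma\theta^{7/4}$, then*
$$|\nabla f_a(\hat x(y))-U(G(y)-u_0)|\le2\sigma\theta^9.$$

*Proof.* By smoothness, moving a point of gap $\delta$ by a vector $e$ leaves gap at most $2\delta+|e|^2$.

(i) Put $a'=a_\perp+Uu$. By Lemma 1, the slice at $y$ meets $S(a',\delta_1)$. On the slice, $f_a$ and $f_{a'}$ differ by a constant. Thus $x(y)\in S(a',\delta_1)$, and $|\nabla f_{a'}(x(y))|\le\sqrt{2\delta_1}$.

(ii) If $x\notin S(a,\delta)$, convexity gives $|\nabla f_a(x)|\ge\delta/\oper{diam}S(a,\delta)$. For $\delta=C\lambda\sigma^2\theta^8$ this contradicts (5). That set also contains $\nabla h_\tau(a)$, which gives the distance bound. Lemma 2 applies to the fallback.

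(iii) The starting gap on the slice is at most $\delta_0$. For $\delta\ge\delta_1$, the sublevel set at height $\delta$ on the slice lies in $S(a',2\delta)$. So Lemma 2 reaches gap $\delta_1$. This gap equals the Bregman divergence of $f$ between $\hat x(y)$ and $x(y)$, which is at least $\frac12|\nabla f(\hat x(y))-\nabla f(x(y))|^2$. ∎

Let $\mathcal G_j$ be generated by the path down to $\sigma_j$, the matrices $U$, and the random choices of stages up to $j-10$. The preconditioner $B$ of stage $j$ is $\mathcal G_j$-measurable; this is why there are ten of them. Put
$$Q=Q_j=U^\top\nabla^2h_\sigma(V_\sigma)U,\qquad Q'=Q_{j+10}=\nabla^2\psi(u_0).$$

In Propositions 3–5 we condition on $\mathcal G_j$ and assume $\Omega_j$. Then $I\preceq Q\preceq\lambda I$ and $\mathbb EQ'=Q$. Define
$$\beta=\log\det Q-\mathbb E\log\det Q',\qquad \epsilon=\sqrt\beta+\mathbb P(a\text{ is not regular})+\kappa^{-2}.$$

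In these three propositions we use the coordinates $Q^{-1/2}y$ for points, and $Q^{1/2}u$ for tilts and gradients. Lengths change by a factor of at most $\sqrt\lambda$. The matrix $Q$ becomes $I$, the matrix $B$ becomes $A=Q^{-1/2}BQ^{-1/2}$, and $\beta=\mathbb E\Phi(\nabla^2\psi(u_0))$. With an auxiliary independent Gaussian $g$, define
$$y^\sharp=\nabla\psi(u_0)+\tau g,\qquad D(y,z)=G(y+z)-G(y)-z.$$
Thus $y^\sharp$ approximates the projected solution, and $D$ measures how far $G$ is from being affine.

**Proposition 3.**

*(i) Let $r\in[\sigma\theta^8,\sigma\theta]$ and $Z\sim\mathcal N(0,r^2I)$. Suppose that the pair $(b,Z)$ is independent of $(a,y^\sharp)$, and that $\mathbb E|b|\le\sigma\theta$. Then*
$$\mathbb P(y^\sharp+b\text{ is not anchored})+\mathbb E\min\{1,|D(y^\sharp+b,Z)|/r\}\lesssim\epsilon.$$

*(ii) Let $e,d$ be arbitrary random vectors of length at most $\sigma\theta^3$. Let $b$ be independent of $(a,y^\sharp,e,d)$ and distributed as $b_t$, and put $y=y^\sharp+e+b$. For $0<\eta\le1$, outside an event of probability $\lesssim\epsilon/\eta$, both $y$ and $y+d$ are anchored and*
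$$|D(y,d)|\le\eta(|d|+\sigma\theta^8).$$

*Proof.* (i) Write $\approx$ for laws at TV distance $\lesssim\epsilon$. The vector $u_0$ is Gaussian, is independent of $a_\perp$, and has covariance at least $(\sigma^2-\tau^2)I$. With $\varrho^2=r^2/2-\tau^2$, we can therefore represent it as
$$u_0=u'+\varrho\zeta,\qquad u'=u''+\tfrac\sigma2\zeta',$$
where $u'',\zeta,\zeta'$ are independent and $\zeta,\zeta'$ are standard Gaussians.

For $i=1,2$, take independent copies $\zeta_i,g_i$ and put
$$u_i=u'+\varrho\zeta_i,\qquad Y_i=\nabla\psi(u_i)+\tau g_i.$$
Each $(a_\perp,u_i,Y_i)$ has the law of $(a_\perp,u_0,y^\sharp)$. So $Y_i$ is anchored at $u_i$ except with probability $\lesssim\epsilon$.

Apply Lemma 3, conditionally on $(a_\perp,u')$, to $\varrho^{-2}\psi(u'+\varrho\,\cdot)$ with $\alpha=\tau/\varrho$. The conditional values of $\beta$ average to $\beta$, and $\log(2/\alpha)=O(\ell)$. The first estimate of that lemma and Proposition 2(i) give
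$$\mathbb E\min\{1,|D(Y_1,Y_2-Y_1)|/r\}\lesssim\epsilon. \tag{6}$$
The second estimate gives
$$(a_\perp,Y_1,Y_2)\approx(a_\perp,\ m-Z'/2,\ m+Z'/2). \tag{7}$$
Here $Z'\sim\mathcal N(0,r^2I)$ is independent of $(a_\perp,m)$, and
$$m=\nabla\psi_\varrho(u')+\tfrac r2g',\qquad\psi_\varrho=\mathbb E\psi(\cdot+\varrho\zeta),$$
with a further independent standard Gaussian $g'$.

Apply Lemma 3 again, now to $\psi_\varrho$ at scale $\sigma/2$, conditionally on $(a_\perp,u'')$. By convexity of $\Phi$, the conditional values of $\beta$ average to at most $\beta$. On average, the conditional law of $m$ is therefore within $\lesssim\epsilon$ of a Gaussian with covariance at least $\sigma^2I/4$. An independent shift of mean length $O(\sigma\theta\sqrt k)$ thus changes it by $\lesssim\epsilon$. Using (7) twice, we obtain
$$\begin{aligned}(a_\perp,y^\sharp+b,Z)&\approx(a_\perp,m-Z'/2+b,Z)\\&\approx(a_\perp,m-Z/2,Z)\approx(a_\perp,Y_1,Y_2-Y_1).\end{aligned}$$
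Both anchoring and $D$ are functions of these triples, so (6) proves (i).

(ii) Choose a power of two $r$ with $1\le r/[\ell(|d|+\sigma\theta^8)]<2$. There are $O(\ell)$ possible values. For an auxiliary $Z\sim\mathcal N(0,r^2I)$,
$$D(y,d)=D(y,d+Z)-D(y+d,Z).$$
Condition on $(a,y^\sharp,e,d)$. Replacing $e+b$ or $e+b+d$ by $b$ costs at most $\kappa^{-2}$ in TV. Since $|d|\le r/\ell$, the likelihood ratio of $d+Z$ with respect to $Z$ is at most $3$, outside an event of probability $\kappa^{-2}$ under the former law.

After these replacements we may apply (i), with a union bound over $r$. Each term on the right exceeds $\eta r/(4\ell)$ in norm with probability $\lesssim\epsilon/\eta$. Anchoring follows from (i) in the same way. ∎

### B. A Superlinear Upper Bound

Put $\nu=\|I-A\|$. We show that descent succeeds when $\nu$ is small, and that repair makes progress when it is not.

In both proofs, $x$ is any random point that satisfies (5) and is independent of the fresh noise. If a step is not executed, we run it in the analysis only, using a minimizer of $f_a$ as $x$ after an abort. When $a$ is regular, Proposition 2 and Gaussian tails give
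$$|U^\top x-y^\sharp|\le C\lambda\sigma\theta^4,\qquad|G(y^\sharp)-u_0|\le\sigma\theta^8, \tag{8}$$
except with probability $\kappa^{-2}$. The distance condition in Proposition 2(iii) likewise follows from (8) and Gaussian tails wherever we use it.

**Proposition 4.** *If $\nu\le1/2$, descent fails with probability $\lesssim\epsilon$.*

*Proof.* Consider the ideal process, independent of $(a,y^\sharp,x)$,
$$z_0=r_0A^{1/2}g_0,\qquad z_{t+1}=(I-A)z_t+r_{t+1}A^{1/2}g_{t+1}.$$
Each $z_t$ is a centered Gaussian with covariance at most $4r_t^2I$. Choose an independent centered Gaussian $\xi$ with covariance $4r_t^2I-\operatorname{Cov}z_t$. Both vectors $Z_\pm=(z_t\pm\xi)/2$ have law $\mathcal N(0,r_t^2I)$, and
$$D(y^\sharp,z_t)=D(y^\sharp,Z_+)+D(y^\sharp+Z_+,Z_-).$$
Propositions 2 and 3(i), together with (8), therefore give
$$\mathbb E\min\{1,|\hat g(y^\sharp+z_t)-z_t|/r_t\}\lesssim\epsilon. \tag{9}$$

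Compare the chains $(y_t-y^\sharp)$ and $(z_t)$, conditionally on $(a,y^\sharp,x)$. Their TV distance is at most that of their initial laws, plus the sum of the distances between their transitions, averaged along the ideal chain. The initial distance averages to $\lesssim\epsilon$ by (8). The transitions are Gaussians with the same covariance $r_{t+1}^2A\succeq r_{t+1}^2I/2$. Their means differ by $A(\hat g(y^\sharp+z_t)-z_t)$.

By (9), the $O(\ell)$ steps can thus be coupled except with probability $\lesssim\epsilon$. At the last step $r_t\le2\sigma\theta^6$, so (9) and Proposition 2(iii) give (4). ∎

**Proposition 5.** *Let $F$ indicate that descent at this level is tried in this stage and fails. Let $B^+$ be the preconditioner at the end of the stage. Then, with $\Psi$ evaluated in the original coordinates,*
$$\mathbb E[\Psi(B^+,Q')-\Psi(B,Q')]+\tfrac{c_0}2\,\mathbb EF\lesssim\epsilon.$$

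*Proof.* If $\nu\le1/2$, this follows from Proposition 4 and Lemma 4. Assume $\nu>1/2$, so that $\|A\|\le3\nu$.

Choose a unit eigenvector $e$ of $B^{1/2}Q^{-1}B^{1/2}$ whose eigenvalue is at distance $\nu$ from $1$. Define a *twin* repair run $(d_t')$ by reflecting $\omega$ in $e^\perp$ and keeping the same $b_t$. The two runs have the same law. Put $\xi_t=d_t-d_t'$. Then $\xi_0$ is an eigenvector of $I-A$ with eigenvalue $\pm\nu$.

Let $\eta=1/(18T)$. Outside an event $\mathcal E$ of probability $\lesssim\epsilon$, all of the following hold.

1. The target is regular, (8) holds, and $|\langle\omega,e\rangle|\ge\kappa^{-3}$.
2. We have $(1-\eta)Q\preceq Q'\preceq(1+\eta)Q$.
3. Up to and including the step at which the run stops, $|p_t-d_t|\le\eta|d_t|+\sigma\theta^7$.
4. While neither run has stopped, $|p_t-p_t'-\xi_t|\le\eta|\xi_t|+\sigma\theta^7$.

Item 2 fails with probability at most $\min\{1,C\beta/\eta^2\}$ by Markov's inequality. Items 3 and 4 follow from Propositions 2(iii) and 3(ii). For item 4 we use the base point $U^\top x+d_t'+b_t$ and the displacement $\xi_t$.

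Suppose that $\mathcal E$ does not occur and neither run stops. Item 4 gives, by induction,
$$|\xi_t-(I-A)^t\xi_0|\le9\eta t\,\nu^t|\xi_0|\qquad(t\le T).$$
Here we used $\sigma\theta^7\le\eta\nu^t|\xi_0|$. Hence $|\xi_T|\ge2^{-T-1}|\xi_0|$. In the norm of the stopping rule, $\xi_T$ therefore has length at least $2^{-T-1}\sigma\theta^4/(\kappa^3\lambda)$. But that rule bounds its length by $2\cdot4^{-T}\sigma\theta^4$. This contradicts $2^T\ge\kappa^6$.

Now condition on $y^\sharp$ and everything preceding the repair, including $a$ and $F$. Write $\mathbb P'$ for this conditional probability. By symmetry, the actual run stops and $\mathcal E$ does not occur with probability at least $\frac12-2\mathbb P'(\mathcal E)$.

In that case the stopping rule and items 1–3 verify the hypotheses of Lemma 4 for $Q'$. The relative error is $O(\eta)$, and the additive error is negligible compared with $4^{-T}\sigma\theta^4$. The conditional expected change of $\Psi$ is thus at most $-c_0F/2+C\,\mathbb P'(\mathcal E)$. Take expectations. ∎

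**Theorem 1.** *For $1\le J\le n$,*
$$N(J)\le C\sqrt{\kappa J}\,\log^C(2\kappa).$$
*The algorithm does not need to know $v$.*

*Proof.* We may take $J$ to be an integer. In the analysis, halt the algorithm at the first stage for which $\Omega_j$ fails.

Fix a level $k$. By (1), $0\le\mathbb E\log\det Q_j\le k\ell$. Telescoping gives $\sum_j\mathbb E\beta_j\le10k\ell$. Cauchy–Schwarz and Proposition 1 then give
$$\sum_{j=1}^J\mathbb E[\epsilon_j\mathbf 1_{\Omega_j}]\lesssim\sqrt{kJ}.$$

Since $B$ is $\mathcal G_j$-measurable, concavity gives $\mathbb E\Psi(B,Q_{j+10})\le\mathbb E\Psi(B,Q_j)$. Each of the ten potentials is nonnegative and has initial mean at most $k\log(1+\kappa)$. Summing Proposition 5 along the ten residue classes shows that level $k$ fails $\lesssim k+\sqrt{kJ}\lesssim\sqrt{kJ}$ times in expectation.

The top level has $k>J/4$ and is tried at most $J$ times. Any other level is tried only when level $2k$ fails. Each level therefore has expected total cost
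$$\lesssim\sqrt{kJ}\cdot\sqrt{\kappa/k}=\sqrt{\kappa J},$$
and there are $O(\ell)$ levels. The lowest level has $k=O(\ell)$, so the fallback obeys the same bound. This also holds if there are no levels, since then $J=O(\ell)$. We impose a query budget of one hundred times the bound on the expected cost.

With probability $1-o(1)$, we have $|a_j-a_{j-1}|\le\sigma_j\theta^4$ for all $j$. Then (4) at one stage implies (5) at the next. By Propositions 1 and 2, with probability at least $0.94$ all stages succeed within the budget and the last target $a$ is regular.

Condition on the execution and on the path down to $\tau_J$. By Proposition 2(ii) and Lemma 1, the output satisfies
$$\mathbb E[f_v(x)-\min f_v]=f_a(x)-\min f_a+h_\tau(a)-h(a)\le C\lambda\theta^{2J+8}.$$
Markov's inequality gives the required accuracy with total probability at least $0.93$.

Finally, the algorithm needs only the oracle for $f_v$ and the differences $v-a_j$. These differences are independent of $a_0\sim\mathcal N(0,(1-\tau_0^2)I)$, and $v=a_0+(v-a_0)$. Their joint law with $v$ is therefore within $C\tau_0\sqrt n$ in TV of the product law. The algorithm may thus sample them independently of $v$, at a cost of $o(1)$ in probability. ∎

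### C. A Matching Lower Bound

We construct functions whose minimizers reveal the ranks of hidden projections, for most tilts. In this subsection $L=4$ and $s=1$, and the local notation of the upper bound is no longer in force.

**Lemma 5.** *Let $m\ge200$ be even. Choose $r$ uniformly from $\{m/2,m/2+2\}$, and let $P$ be a uniformly random orthogonal projection of rank $r$ in $\mathbb R^m$. An algorithm making at most $m/20$ adaptive products with $P$ guesses $r$ with probability at most $0.68$.*

*Proof.* After $j$ products, $P$ is known on the span of the queries and answers. We may therefore take the next query $y$ to be a unit vector orthogonal to that span. By induction and rotation invariance, the span has dimension $2j$, and $P$ is conditionally a uniform projection of rank $r-j$ on its complement. Hence
$$Py=\beta y+\sqrt{\beta(1-\beta)}\,\xi,$$
where $\xi$ is an independent uniform unit vector in the remaining directions.

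Put $a=(m/2-j)/2$. According to the rank, $\beta$ has law $\mathrm{Beta}(a,a)$ or $\mathrm{Beta}(a+1,a-1)$. The relative entropy of the first law with respect to the second is $\log\frac a{a-1}\le\frac5m$. The transcripts thus have relative entropy at most $1/4$ and TV distance at most $1/\sqrt8$. ∎

Let $n$ be large, let $m$ be even with $200\le m\le d/5$ and $d\le n$, and let $0<\eta\le n^{-20}$. Put $p=1/(300m)$ and $b=5m/(pd)$. On $\mathbb R^d$, define
$$F_0(x)=\sum_{l=1}^d\Big(\frac p2x_l^2+\frac12(|x_l|-b)_+^2\Big).$$
Call coordinate $l$ *flat* if $|x_l|<b$.

Let $\Theta$ be a product of smooth $[0,1]$-valued cutoffs. The $l$-th equals $1$ when $||x_l|-b|\ge1/(200d)$, and equals $0$ within half that distance. We can arrange $|\nabla\Theta|\le Cn^{3/2}$ and $\|\nabla^2\Theta\|\le Cn^3$.

Put $\alpha=p/(1+p)$. Let $\mu$ be the $1$-periodic function equal to $1$ on $[0,\alpha)$ and to $p^2$ on $[\alpha,1)$. Its mean is $p$. So there is a periodic $\chi$ with $\chi''=\mu-p$ and $|\chi|,|\chi'|\le1$.

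Take $P$ as in Lemma 5 and an independent uniform $\omega\in[0,1)^m$. If $x$ has at least $m$ flat coordinates, let $x_I$ list the first $m$ of them, and put
$$t(x)=Px_I/\eta+\omega,\qquad\Gamma(x)=\Theta(x)\,\eta^2\sum_{i=1}^m\chi(t_i(x)).$$
Otherwise put $\Gamma(x)=0$. The index set $I$ changes only where $\Theta$ vanishes locally, so $\Gamma$ has a Lipschitz gradient.

**Proposition 6.**

*(i) We have $|\Gamma|\le n\eta^2$ and $|\nabla\Gamma|\le n\eta$. For $0\le w\le1$, almost everywhere,*
$$\tfrac12p^2I\preceq\nabla^2F_0+w\nabla^2\Gamma\preceq3I.$$

*(ii) Let $F=F_0+\Gamma$ and $v\sim\mathcal N(0,I_d)$. Consider an algorithm that knows $v$ and makes at most $m/40$ first-order queries to $F$. With probability at least $1/4$, none of its queries satisfies $|\nabla F(x)-v|\le\eta p^4/4$.*

*Proof.* (i) The first two bounds follow from those on $\chi$ and $\Theta$. Let $\Delta=\operatorname{diag}(\mu(t_i))$. The main term of $\nabla^2\Gamma$ is $\Theta P(\Delta-pI)P$ on the selected coordinates, and its eigenvalues lie in $[p^2-p,1-p]$. Terms involving derivatives of $\Theta$ have norm at most $C(n^2\eta+n^4\eta^2)\le p^2/2$.

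(ii) Define the *core* as the set of $x$ that have at least $m$ flat coordinates, satisfy $||x_l|-b|>1/(200d)$ for all $l$, and satisfy $|\nabla F_0(x)|\le10\sqrt d$.

The point $(\nabla F_0)^{-1}(v)$ lies in the core with probability at least $0.97$. Indeed, its coordinates are independently flat with probability at least $2m/d$. By Chebyshev's inequality, the first condition fails with probability at most $2/m\le0.01$. A union bound and Markov's inequality bound the other two failure probabilities by $0.01$ each.

Call $x$ in the core *readable* if exactly $r$ of the phases $t_i(x)\bmod1$ lie in $[p^2,\alpha-p^2]$, and all the others lie in $[\alpha+p^2,1-p^2]$. We claim that $x^\star=(\nabla F)^{-1}(v)$ is readable with probability at least $0.95$.

Fix $P=AA^\top$ with $A^\top A=I_r$. Since $\nabla F$ is bi-Lipschitz, the density of $x^\star$ given $\omega$ is $\gamma(\nabla F)\det\nabla^2F$, where $\gamma$ is the standard Gaussian density. On the core we have $\gamma(\nabla F)\ge0.99\,\gamma(\nabla F_0)$. There the Cauchy–Binet formula also gives
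$$\frac{\det\nabla^2F}{\det\nabla^2F_0}=\frac{\det(A^\top\Delta A)}{p^r}=\sum_{|S|=r}(\det A_S)^2\prod_{i\in S}\frac{\mu(t_i)}p, \tag{10}$$
where $A_S$ consists of the rows indexed by $S$, and $\sum_S(\det A_S)^2=1$.

For fixed $x$, the phases are independent and uniform. So (10) is a mixture of product probability densities on the phases. Under the component $S$, a phase with $i\in S$ misses $[p^2,\alpha-p^2]$ with probability at most $3p$. A phase with $i\notin S$ misses $[\alpha+p^2,1-p^2]$ with probability at most $3p$.

Readable phases therefore carry mass at least $1-3pm=0.99$. Integrating over $\omega$ and then over the core proves the claim, since $0.99^2\cdot0.97>0.95$.

Each query to $F$ can be simulated using $\omega$ and two products with $P$, which also give its phases. By strong convexity, a query as in (ii) is within $\eta p^2/2$ of $x^\star$. If $x^\star$ is readable, that query has the same index set, and exactly $r$ of its phases lie in $[0,\alpha)$. Making such a query with probability above $3/4$ would thus identify $r$ with probability above $0.7$. This contradicts Lemma 5. ∎

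Independent copies of this problem could be solved in parallel. To prevent that, we let each copy depend on the solutions of the preceding ones.

**Theorem 2.** *If $n\ge C$, $\kappa\ge16n$ and $J\ge C\log\kappa$, then*
$$N(J)\ge c\,\min\Big\{n,\ \sqrt{\kappa J/\log\kappa}\Big\}.$$
*This holds even if the algorithm is given $v$.*

*Proof.* For a large constant $C_1$, put
$$q=\Big\lfloor\min\Big\{\frac J{102\log\kappa},\frac n{C_1}\Big\}\Big\rfloor,\qquad d=\lfloor n/q\rfloor.$$
Let $m$ be the largest even integer not exceeding $\min\{d/5,\sqrt{\kappa/(24000q)}\}$. Then $m\ge200$, and it suffices to prove $N(J)\ge qm/1000$.

*Construction.* Split $x$ into blocks $x^1,\dots,x^q\in\mathbb R^d$ and a remainder $x^0$. Put $\vartheta=n^{-20}$. Give block $i$ a cubic grid of mesh $\vartheta^{2i}$, with an independent uniform shift.

Let $w_i(x^i)$ be a smooth product cutoff. It equals $1$ at distance at least $\vartheta^{2i}/(1000n)$ from the grid hyperplanes, and equals $0$ within half that distance. For each $i$ and each tuple $\mathbf c$ of cells in blocks $1,\dots,i-1$, draw an independent copy $\Gamma_{i,\mathbf c}$ of $\Gamma$ with $\eta=\vartheta^{2i-1}$. Define
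$$f(x)=\tfrac12|x^0|^2+\sum_{i=1}^q\Big(F_0(x^i)+\Gamma_{i,\mathbf c}(x^i)\prod_{l<i}w_l(x^l)\Big),$$
where, in the $i$-th term, $\mathbf c$ lists the cells containing $x^1,\dots,x^{i-1}$.

The product of cutoffs in term $i$ has gradient at most $Cn^{3/2}\vartheta^{-2(i-1)}$ and Hessian at most $Cn^3\vartheta^{-4(i-1)}$. By Proposition 6(i), their total contribution to $\nabla^2f$ is at most $Cn^5\vartheta\le p^2/4$. Hence $f$ is $4$-smooth and $(p^2/4)$-strongly convex.

The $\Gamma$ terms change the gradient by at most $1$. Thus $|x^\star(v)|\le b\sqrt n+|v|+1$, and the root-mean-square norm of $x^\star(v)$ is at most $(b+2)\sqrt n$. Since
$$4n(b+2)\le12000qm^2+8n\le\kappa,$$
every realization of $f$ belongs to the class.

*The minimizer.* Define $z^i$ and its cell $C_i$ recursively: $z^i$ minimizes the tilt by $v^i$ of $F_0+\Gamma_{i,(C_1,\dots,C_{i-1})}$. The shift of grid $i$ is independent of $z^i$. So, with probability at least $0.99$, every $z^i$ is farther than $\vartheta^{2i}/(1000n)$ from its grid hyperplanes. The cutoffs $w_i$ then equal $1$ near these points, and $(v^0,z^1,\dots,z^q)$ minimizes $f_v$.

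Moreover, $e^{-J}LR^2\le\kappa^{2-102q}\le\vartheta^{4q+1}$. By strong convexity, on this event every successful output has $x^i\in C_i$ for all $i$.

*Counting queries.* Append the output of an $N$-query algorithm as a last query. Let $T_i$ be the first time at which a query has $x^l\in C_l$ for all $l\le i$. Put $T_0=1$, and $T_i=\infty$ if there is no such time. A successful algorithm has $T_q\le N+1$ with probability at least $0.89$.

Fix $i$. Condition on the grids, the other blocks of $v$, and the copies of $\Gamma$ in earlier blocks. These determine $C_1,\dots,C_{i-1}$. Condition also on every remaining copy except $\Gamma_{i,(C_1,\dots,C_{i-1})}$.

Queries before time $T_{i-1}$ do not involve that copy, and each later query requires at most one evaluation of it. Every point of $C_i$ satisfies the gradient bound in Proposition 6(ii), because $3\sqrt n\,\vartheta\le p^4/4$. That proposition therefore shows that, with probability at least $1/4$,
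$$T_i\ge T_{i-1}+\lfloor m/40\rfloor\ge T_{i-1}+m/50.$$

The number of such indices $i$ is at most $q$ and has mean at least $q/4$. It is thus at least $q/20$ with probability at least $0.2$, and in that case $T_q\ge1+qm/1000$. Since $0.89+0.2>1$, we conclude that $N\ge qm/1000$. ∎

**Corollary 1.** *Let $n\ge C$, $\kappa\ge16n$ and $\sqrt\kappa\log^C\kappa\le N\le cn$. The infimum $\varepsilon_N$ of the errors that can be guaranteed with probability $0.9$ after $N$ queries satisfies*
$$\exp\Big(-\frac{CN^2\log\kappa}{\kappa}\Big)\le\frac{\varepsilon_N}{LR^2}\le\exp\Big(-\frac{N^2}{\kappa\log^C\kappa}\Big).$$

*Proof.* Invert Theorems 1 and 2, noting that $N^2/\kappa\le n$. ∎

**Example 1.** Let $\rho=LR/100$, so that $\kappa=100n$, and take $N=n^{3/4}$ queries. The worst-case relative error over smooth convex functions is of order $n^{-3/2}$. An accelerated linear rate with condition number $\kappa$ would give $\exp(-\Theta(n^{1/4}))$. The optimal smoothed error is $\exp(-\widetilde\Theta(n^{1/2}))$.

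## V. Conclusion and Future Work

Under a random linear perturbation, smooth convex minimization has the optimal large-scale rate $\exp(-\widetilde\Theta(N^2/\kappa))$. The two bounds reflect the same budget. An adversary can divide a total inverse curvature of $\kappa$ among about $J$ scales and force about $\sqrt{\kappa/J}$ queries at each. Theorem 1 shows that, up to logarithmic factors, no construction forces more in total.

Several questions remain. We have not determined the logarithmic factors, or the complexity when the number of queries exceeds the dimension. Our algorithm assumes exact arithmetic and has impractical constants. It would be valuable to know whether a standard quasi-Newton method attains the same rate.
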